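# Regret from Both Sides: A Short Proof of Adaptive Convergence in Harmonic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, elementary proof of the main theorem of Legacci, Mertikopoulos & Pradelski (2026): in every harmonic game, extrapolated Follow-the-Regularized-Leader with adaptive, player-specific learning rates converges to the set of Nash equilibria. In a harmonic game, the regrets against pure actions have a positively weighted sum equal to zero, so regrets that are bounded above are also bounded below. It follows that *any* sequence of play with bounded regret and vanishing steps approaches equilibrium. A single regret inequality verifies both conditions for the adaptive method. It also recovers the method's $\mathcal O(1)$ regret in self-play and its $\mathcal O(\sqrt T)$ regret against arbitrary opponents. The only fact used from convex analysis is that a strongly concave function falls off quadratically from its maximizer.

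## 1 Introduction

**Background.** Harmonic games are the complement of potential games in the decomposition of Candogan et al. [7] and Abdou et al. [1], and they model conflict among any number of players. Legacci et al. [10] proved that an extrapolated version of Follow-the-Regularized-Leader, called FTRL+, converges to the Nash set of such games when its step-sizes are tuned to the game. Legacci, Mertikopoulos & Pradelski [11, Thm. 3] then obtained convergence without tuning, using an adaptive learning rate in the style of Rakhlin & Sridharan [15].

To our knowledge, theirs is the only proof of this theorem in its full generality. It derives a template inequality for a rescaled Fenchel coupling and shows, by a case analysis with a crossing time, that the learning rates have positive limits. It then proves that an energy sequence is quasi-Fejér, and bounds the scores in a quotient of the dual space using a lemma of [12]. Finally, it identifies the limit points through a continuous selection of subgradients.

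**Contributions and relation to earlier work.** We prove the same theorem, with no added hypothesis, in two steps.

1. In a harmonic game, bounded regret and vanishing steps imply convergence to the Nash set, whatever the algorithm (Proposition 1).
2. Under adaptive FTRL+, the sum $P$ of the squared steps satisfies $P\le C\sqrt{1+P}$. Hence $P$ is bounded, and so are the regrets (Section 5).

The main simplification is the first step. It takes a few lines and replaces the convergence analysis of [11, App. E]. The whole proof uses no Fenchel coupling, crossing time, quasi-Fejér sequence, quotient space or subgradient, and it relies on no cited result.

Several ingredients are known.

- Our regret inequality is of the standard optimistic type [15, 16], combined with the summation device of Auer et al. [3].
- Hsieh et al. [8] showed how adaptive rates yield constant regret in variationally stable games.
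- Anagnostides et al. [2] bounded path lengths using the nonnegativity of the sum of regrets. Weighted versions covering harmonic games appear in Zhou et al. [18] and, for scale-invariant methods, in Zhang et al. [17]. Our second step follows this line of work.
- The closest antecedent of our first step is the work of Cai et al. [6]. They combine bounded interval regret with slowly varying payoffs to bound the average duality gap of optimistic multiplicative weights in zero-sum games with a fully mixed equilibrium.
- Proposition 1 ends with a discrete form of Barbălat's lemma [4], proved by summing over windows of fixed length. Such windows are also used in [11, App. E.3], where they are applied to the dual scores.

The other convergence arguments we know do not cover the theorem. Those of [2, 18] need tuned steps and smooth regularizers, which excludes the entropy. The best-iterate guarantees of [17] concern different algorithms. Lazarsfeld et al. [9] reach the stronger conclusion of linear convergence, but for small constant steps, a class of Legendre regularizers and nondegenerate games.

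The appendices are not needed for the main theorem. They give short proofs of the two remaining theorems of [11] and a quantitative complement.

## 2 Preliminaries on finite games

Consider a game with players $i=1,\dots,N$, finite action sets $\mathcal A_i$ and payoffs $u_i$. Payoffs are extended multilinearly to $\mathcal X=\prod_i\mathcal X_i$, where $\mathcal X_i=\Delta(\mathcal A_i)$. The payoff vector of player $i$ is $v_i(x)=(u_i(a;x_{-i}))_{a\in\mathcal A_i}$, so that $u_i(x)=\langle v_i(x),x_i\rangle$.

Each space $\mathbb R^{\mathcal A_i}$ carries a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$, and we set $\|x\|^2=\sum_i\|x_i\|^2$. Being polynomial, $v_i$ is bounded and Lipschitz on $\mathcal X$. We write $G_i=\max_{\mathcal X}\|v_i\|_*$ and denote its Lipschitz constant by $L_i$.

The gain of player $i$ from switching to action $a$, and the Nash gap, are

$$r_{ia}(x)=u_i(a;x_{-i})-u_i(x),\qquad \operatorname{Gap}(x)=\max_{i,a}r_{ia}(x).$$

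The gap is continuous and nonnegative, and it vanishes exactly at the Nash equilibria. Since $\mathcal X$ is compact, $\operatorname{Gap}(X_t)\to0$ implies that $X_t$ *converges to the Nash set*, meaning that its distance to that set tends to zero.

For a sequence of play $X_1,X_2,\ldots\in\mathcal X$, the regret against action $a$ and the regret of player $i$ are

$$R_{ia}(T)=\sum_{t=1}^Tr_{ia}(X_t),\qquad \operatorname{Reg}_i(T)=\max_aR_{ia}(T)=\max_{p\in\mathcal X_i}\sum_{t=1}^T\langle v_i(X_t),p-X_{i,t}\rangle .$$

## 3 Harmonic games and their regrets

**Definition 1.** A game is *harmonic* if there are weights $\mu_{ia}>0$ such that

$$\sum_{i}\sum_{a\in\mathcal A_i}\mu_{ia}\,r_{ia}(x)=0\tag{1}$$

at every pure profile $x$.

This is [11, Def. 1] with inflow and outflow written on the same side. Taking expectations extends (1) to every $x\in\mathcal X$. Summing along an arbitrary sequence of play gives

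$$\sum_{i,a}\mu_{ia}R_{ia}(T)=0 .\tag{2}$$

In particular, with $m_i=\sum_a\mu_{ia}$,

$$\sum_im_i\operatorname{Reg}_i(T)\ge0 .\tag{3}$$

Inequality (3) will bound the path length. The equality (2) is what turns a regret bound into convergence.

**Proposition 1** (Convergence criterion). *Let $X_t$ be any sequence of play in a harmonic game. Assume that $\sup_T\operatorname{Reg}_i(T)<\infty$ for all $i$, and that $\|X_{t+1}-X_t\|\to0$. Then $r_{ia}(X_t)\to0$ for all $i$ and $a$. In particular, $X_t$ converges to the Nash set.*

*Proof.* All the sequences $R_{ia}$ are bounded above. By (2), each is the negative of a positive combination of the others, so each is also bounded below. Say $|R_{ia}(T)|\le B$ for all $i,a,T$.

Fix $i$ and $a$, and put $\rho_t=r_{ia}(X_t)$. For every $n\ge1$,

$$n\rho_t=R_{ia}(t+n)-R_{ia}(t)+\sum_{k=1}^n(\rho_t-\rho_{t+k}).$$

For fixed $n$, the last sum tends to zero as $t\to\infty$, because $r_{ia}$ is Lipschitz and the steps of $X_t$ vanish. Thus $\limsup_t|\rho_t|\le 2B/n$, and $n$ is arbitrary. ∎

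## 4 The learning method

**4.1. Regularizers.** Player $i$ has a continuous regularizer $h_i\colon\mathcal X_i\to\mathbb R$ that is $\kappa_i$-strongly convex for some $\kappa_i>0$. That is, for $x,p\in\mathcal X_i$ and $s\in[0,1]$,

$$h_i((1-s)x+sp)\le(1-s)h_i(x)+sh_i(p)-\tfrac{\kappa_i}2s(1-s)\|p-x\|^2 .$$

Every regularizer allowed in [11], steep or not, has this property. Indeed, for $x,p\in\operatorname{ri}\mathcal X_i$, it follows from their inequality (B.5) applied at the point $(1-s)x+sp$, and it extends to the boundary by continuity.

The mirror map is $Q_i(y)=\arg\max_{p\in\mathcal X_i}\{\langle y,p\rangle-h_i(p)\}$. It is unchanged when a constant is added to $h_i$, so we assume $\min h_i=0$ and write $H_i=\max h_i$ for the range of $h_i$.

If $b>0$ and $x$ maximizes $f=\langle y,\cdot\rangle-b\,h_i$ over $\mathcal X_i$, then

$$f(p)\le f(x)-\tfrac{\kappa_ib}2\|p-x\|^2\qquad\text{for all }p\in\mathcal X_i.\tag{4}$$

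To see this, note that $f(x)\ge f((1-s)x+sp)\ge(1-s)f(x)+sf(p)+\frac{\kappa_ib}2s(1-s)\|p-x\|^2$. Subtract $(1-s)f(x)$, divide by $s$, and let $s\downarrow0$.

**4.2. Adaptive FTRL+.** Starting from $y_{i,1}=0$, player $i$ computes, for $t=1,2,\dots$,

$$x_{i,t}=Q_i(\eta_{i,t}y_{i,t}),\qquad x_{i,t+1/2}=Q_i\big(\eta_{i,t}(y_{i,t}+\hat v_{i,t})\big),\qquad y_{i,t+1}=y_{i,t}+v_i(x_{t+1/2}).\tag{FTRL+}$$

The predictions depend on a coefficient $\lambda_i\in[0,1]$ of the player's choice:

$$\hat v_{i,1}=\lambda_iv_i(x_1),\qquad \hat v_{i,t}=\lambda_iv_i(x_t)+(1-\lambda_i)v_i(x_{t-1/2})\quad(t\ge2).$$

We write $g_{i,t}=v_i(x_{t+1/2})-\hat v_{i,t}$ for the prediction error and $b_{i,t}=1/\eta_{i,t}$ for the inverse learning rate. The adaptive policy is

$$b_{i,t}=\Big(1+\sum_{s<t}\|g_{i,s}\|_*^2\Big)^{1/2}.\tag{5}$$

This is exactly the method of [11, Thms. 3 and 4], including its initialization. As there, regret is measured along $X_t=x_{t+1/2}$.

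We measure movement by

$$P_i(T)=\sum_{t=1}^T\Big(\|x_{i,t+1/2}-x_{i,t}\|^2+\|x_{i,t+1}-x_{i,t+1/2}\|^2\Big),\qquad P(T)=\sum_iP_i(T).$$

We always have $\|g_{i,t}\|_*\le2G_i$. For $t\ge2$, we also have

$$g_{i,t}=[v_i(x_{t+1/2})-v_i(x_t)]+(1-\lambda_i)[v_i(x_t)-v_i(x_{t-1/2})],$$

so the Lipschitz continuity of $v_i$ gives

$$\sum_{t=1}^T\|g_{i,t}\|_*^2\le4G_i^2+2L_i^2P(T).\tag{6}$$

## 5 Analysis of adaptive learning

**The regret inequality.** We begin with an estimate for a single player, valid in any game and whatever the opponents do.

**Proposition 2** (Regret and movement). *Let player $i$ use* (FTRL+) *with a nondecreasing sequence $b_{i,t}\ge1$, and let $\theta\in(0,1]$. Then*

$$\operatorname{Reg}_i(T)\le H_ib_{i,T+1}+\frac1{2\theta\kappa_i}\sum_{t=1}^T\frac{\|g_{i,t}\|_*^2}{b_{i,t}}-\frac{(1-\theta)\kappa_i}2P_i(T).\tag{7}$$

*Under the adaptive policy* (5), *this implies*

$$\operatorname{Reg}_i(T)\le\Big(H_i+\frac1{\theta\kappa_i}\Big)b_{i,T+1}+\frac{2G_i^2}{\theta\kappa_i}-\frac{(1-\theta)\kappa_i}2P_i(T).\tag{8}$$

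*Proof.* Put $w_t=v_i(x_{t+1/2})$ and drop the index $i$, so that $w_t=\hat v_t+g_t$. Let

$$f_t=\langle y_t,\cdot\rangle-b_th,\qquad e_t=x_{t+1/2}-x_t,\qquad d_t=x_{t+1}-x_{t+1/2}.$$

Then $x_t$ maximizes $f_t$, and $x_{t+1/2}$ maximizes $f_t+\langle\hat v_t,\cdot\rangle$. Using first $b_{t+1}h\ge b_th$, then (4) at $x_{t+1/2}$, and then (4) at $x_t$, we obtain

$$\begin{aligned}
f_{t+1}(x_{t+1})&\le f_t(x_{t+1})+\langle\hat v_t,x_{t+1}\rangle+\langle g_t,x_{t+1}\rangle\\
&\le f_t(x_{t+1/2})+\langle\hat v_t,x_{t+1/2}\rangle+\langle g_t,x_{t+1}\rangle-\tfrac{\kappa b_t}2\|d_t\|^2\\
&\le f_t(x_t)+\langle w_t,x_{t+1/2}\rangle+\langle g_t,d_t\rangle-\tfrac{\kappa b_t}2\big(\|d_t\|^2+\|e_t\|^2\big).
\end{aligned}$$

Since $\langle g_t,d_t\rangle\le\frac{\|g_t\|_*^2}{2\theta\kappa b_t}+\frac{\theta\kappa b_t}2\|d_t\|^2$ and $b_t\ge1$, it follows that

$$f_{t+1}(x_{t+1})-f_t(x_t)\le\langle w_t,x_{t+1/2}\rangle+\frac{\|g_t\|_*^2}{2\theta\kappa b_t}-\frac{(1-\theta)\kappa}2\big(\|d_t\|^2+\|e_t\|^2\big).$$

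Sum over $t\le T$. We have $f_1(x_1)=0$, and for every strategy $p$,

$$f_{T+1}(x_{T+1})\ge f_{T+1}(p)\ge\sum_{t\le T}\langle w_t,p\rangle-Hb_{T+1}.$$

This proves (7).

Under (5), we have $\|g_t\|_*^2=b_{t+1}^2-b_t^2\le 2b_{t+1}(b_{t+1}-b_t)$. Therefore

$$\frac{\|g_t\|_*^2}{b_t}=\frac{\|g_t\|_*^2}{b_{t+1}}+\|g_t\|_*^2\Big(\frac1{b_t}-\frac1{b_{t+1}}\Big)\le2(b_{t+1}-b_t)+4G^2\Big(\frac1{b_t}-\frac1{b_{t+1}}\Big).$$

The sum in (7) is thus at most $2b_{T+1}+4G^2$, which gives (8). ∎

**Convergence.** We can now prove the main theorem.

**Theorem 1** ([11, Thm. 3]). *If all players of a harmonic game use* (FTRL+) *with the policy* (5), *then both $x_t$ and $x_{t+1/2}$ converge to the Nash set.*

*Proof.* By (5) and (6), $b_{i,T+1}^2\le1+4G_i^2+2L_i^2P(T)$. Hence (8) with $\theta=1/2$ yields a constant $C$, independent of $i$ and $T$, such that

$$\operatorname{Reg}_i(T)\le C\sqrt{1+P(T)}-\tfrac{\kappa_i}4P_i(T).\tag{9}$$

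Multiply by $m_i$ and sum over $i$. By (3),

$$\tfrac14\min_i(m_i\kappa_i)\,P(T)\le C\Big(\sum_im_i\Big)\sqrt{1+P(T)},$$

so $P(T)$ is bounded.

By (9), every regret is then bounded above. Moreover, $\|x_{t+1/2}-x_t\|$ and $\|x_{t+1}-x_{t+1/2}\|$ are square-summable, so they tend to zero. Proposition 1 therefore applies to $X_t=x_{t+1/2}$. Since $\|x_t-x_{t+1/2}\|\to0$, the conclusion also holds for $x_t$. ∎

**Regret bounds.** The accompanying regret guarantees are the case $\theta=1$ of the same inequality.

**Theorem 2** ([11, Thm. 4]). *Let player $i$ use* (FTRL+) *with the policy* (5).

*(a) However the other players behave,*

$$\operatorname{Reg}_i(T)\le(H_i+1/\kappa_i)\sqrt{1+4G_i^2T}+2G_i^2/\kappa_i .$$

*(b) In the setting of Theorem 1, $b_{i,\infty}=\lim_tb_{i,t}$ is finite, and for all $T$,*

$$\operatorname{Reg}_i(T)\le(b_{i,\infty}+2G_i^2)(H_i+1/\kappa_i).$$

*Proof.* With $\theta=1$, inequality (8) reads $\operatorname{Reg}_i(T)\le(H_i+1/\kappa_i)b_{i,T+1}+2G_i^2/\kappa_i$. Part (a) follows from $b_{i,T+1}^2\le1+4G_i^2T$. In part (b), $P(T)$ is bounded by the proof of Theorem 1, so $b_{i,\infty}<\infty$ by (6). ∎

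As in [11], the constant in (b) depends on the game and the regularizers through the limiting learning rate.

## 6 Concluding remarks

In harmonic games, convergence of the iterates needs no analysis beyond that of regret and path length. Since Proposition 1 refers to no algorithm, it applies to any dynamics for which these two quantities are bounded, including dynamics in which the players use different methods. It also shows that, at every limit point, each player is indifferent among all their actions, used or not.

Like the original theorem, Theorem 1 asserts convergence to a set. Our argument gives neither convergence to a single equilibrium nor a rate for the last iterate. It does bound the total number of rounds with a large Nash gap (Appendix C).

# Appendices

## A Equilibria in odd dimension

The idea of applying the hairy ball theorem to nested spheres is due to [11]. We keep it, and replace their Kullback–Leibler level sets and replicator field by a radial parametrization. We use two classical facts.

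- If $S$ is the unit sphere of an odd-dimensional Euclidean space $Z$, then every continuous map $F\colon S\to Z$ with $\langle F(z),z\rangle=0$ for all $z\in S$ has a zero [13]. This is trivial when $\dim Z=1$.
- An infinite semialgebraic set has dimension at least one [5, Ch. 2].

**Theorem A.1** ([11, Thm. 1]). *Consider a harmonic game for which $d=\sum_i(|\mathcal A_i|-1)$ is odd. Its totally mixed equilibria form the zero set in $\operatorname{ri}\mathcal X$ of a polynomial map. This set has dimension at least one and accumulates at the boundary of $\mathcal X$.*

*Proof.* Let $Z=\{z:\sum_az_{ia}=0\text{ for all }i\}$, a space of dimension $d$, and let $S$ be its Euclidean unit sphere. Let $W(x)$ be the orthogonal projection of $(m_iv_i(x))_i$ onto $Z$. The map $W$ is polynomial. A totally mixed profile $x$ is an equilibrium exactly when each $v_i(x)$ has equal coordinates, that is, when $W(x)=0$.

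Put $q_{ia}=\mu_{ia}/m_i$. Then (1) says that $\langle W(x),x-q\rangle=0$ on $\mathcal X$. Every $z\in S$ has a negative coordinate, so for $s\in(0,1)$ we can define a continuous map on $S$ by

$$\phi_s(z)=q+\frac{s\,z}{\max_{i,a}(-z_{ia}/q_{ia})}.$$

The point $x=\phi_s(z)$ satisfies $\min_{i,a}x_{ia}/q_{ia}=1-s$, so it lies in $\operatorname{ri}\mathcal X$. Since $x-q$ is a positive multiple of $z$, we have $\langle W(\phi_s(z)),z\rangle=0$. Hence $W\circ\phi_s$ has a zero.

Thus, for each $s\in(0,1)$, there is a totally mixed equilibrium with $\min_{i,a}x_{ia}/q_{ia}=1-s$. These equilibria are pairwise distinct, and they approach the boundary as $s\uparrow1$. ∎

## B Small step-sizes

In [11, Thm. 2], player $i$ multiplies all payoff signals by a constant step-size $\gamma_i>0$, and uses a nonincreasing learning rate that starts at $1$ and has a positive limit. Absorbing $\gamma_i$ into the learning rate gives the following equivalent statement, with the threshold of [11, Eq. (11)].

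**Theorem B.1** ([11, Thm. 2]). *Let $c=(\min_jm_j)(\min_j\kappa_j)$. Let all players of a harmonic game use* (FTRL+) *with nonincreasing learning rates such that $\inf_t\eta_{i,t}>0$ and*

$$\eta_{i,1}=\gamma_i\le\min\Big\{1,\frac{c\,\kappa_i}{16\,m_iNL_i^2}\Big\}.$$

*Then $x_t$ and $x_{t+1/2}$ converge to the Nash set.*

*Proof.* The sequence $b_{i,t}$ is bounded, nondecreasing and at least $1/\gamma_i\ge1$. By (6) and (7) with $\theta=1/2$, there is a constant $C$ such that

$$\operatorname{Reg}_i(T)\le C+\frac{2\gamma_iL_i^2}{\kappa_i}P(T)-\frac{\kappa_i}4P_i(T).$$

Multiplying by $m_i$, summing and using (3), we get $0\le C\sum_im_i+\frac c8P(T)-\frac c4P(T)$. So $P(T)$ is bounded, and the regrets are bounded above. We conclude by Proposition 1, as in Theorem 1. ∎

## C A quantitative complement

The next argument is a discrete version of the integration by parts behind the interpolation inequality $\|f'\|_4^2\le3\|f\|_\infty\|f''\|_2$ of Gagliardo–Nirenberg type [14].

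**Proposition C.1.** *In the setting of Theorem 1 or Theorem B.1, $\sum_{t\ge1}\operatorname{Gap}(x_{t+1/2})^4<\infty$. Consequently, over the infinite horizon, only $\mathcal O(\varepsilon^{-4})$ rounds have $\operatorname{Gap}(x_{t+1/2})>\varepsilon$, with an instance-dependent constant.*

*Proof.* Fix $i$ and $a$, and let $\rho_t=r_{ia}(x_{t+1/2})$. The proof of Proposition 1 gives $|R_{ia}(T)|\le B$, and hence $|\rho_t|\le2B$. Since $P(T)$ is bounded and $r_{ia}$ is Lipschitz, the quantity $D=\big(\sum_t(\rho_{t+1}-\rho_t)^2\big)^{1/2}$ is finite.

Let $S_T=\sum_{t\le T}\rho_t^4$. Summation by parts, the inequality $|\xi^3-\zeta^3|\le\frac32(\xi^2+\zeta^2)|\xi-\zeta|$ and Cauchy–Schwarz give

$$S_T=R_{ia}(T)\rho_T^3-\sum_{t=1}^{T-1}R_{ia}(t)\big(\rho_{t+1}^3-\rho_t^3\big)\le8B^4+3BD\sqrt{S_T}.$$

So $S_T$ is bounded. The claim follows because $\operatorname{Gap}^4\le\sum_{i,a}r_{ia}^4$. ∎
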